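\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Threshold at Injection Rate $1/2$ for Deterministic Broadcasting on $1$-Activating Channels without Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting on a multiple-access channel with $n$ named stations and without collision detection.
Packets are injected by a leaky-bucket adversary of rate~$\rho$ and burstiness~$\beta$ that may activate at most $k$ stations in a round.
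We ask when this restriction allows queues and latency to be independent of~$n$, and we show that this is possible for every $\beta$ exactly when $k=1$ and $\rho\le 1/2$.
For each $\rho>1/2$, a $1$-activating adversary whose burstiness depends only on~$\rho$ forces $\Omega(n)$ queued packets, even if messages carry arbitrarily many control bits.
It follows that $1/2$ is the highest rate at which ad-hoc channels without collision detection can be deterministically stable for every burstiness; the previous impossibility result applied to rates at least~$3/4$.
We also give an algorithm for $k=1$ with latency at most $4\beta$ for $\rho\le 1/2$ and at most $(n+\beta)/(1-\rho)$ for $\rho<1$.
The order $n/(1-\rho)$ is optimal for $\rho\ge 1/2+\eps$, provided that $n$ and the constant~$\beta$ are sufficiently large in terms of~$\eps$.

\bigskip
\noindent
\textbf{Key words:}
multiple-access channel,
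adversarial queuing,
strong universality,
packet latency,
lower bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We investigate how much deterministic broadcasting on a shared channel gains from a bound on the number of stations activated in a round.
The goal is to find the injection rates for which such a bound makes the size of the system irrelevant to performance, and to determine what happens at the other rates.

Adversarial queuing originates in the work of Borodin et al.~\cite{BorodinKRSW01} on routing.
Bender et al.~\cite{BenderFHKL05} applied it to randomized backoff on multiple-access channels, and Banicescu et al.~\cite{BanicescuCGY24} surveyed the later developments.
Chlebus et al.~\cite{ChlebusKR12} studied deterministic algorithms for $n$ named stations with no bound on activations.
They showed that latency proportional to the ratio of burstiness to rate is impossible for rates that are $\omega(1/\log n)$.
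Chlebus et al.~\cite{ChlebusKR09} showed that rate~$1$ allows bounded queues but not bounded latency.
Anantharamu et al.~\cite{AnantharamuCKR19} obtained latency $\frac{2n}{1-\rho}+\beta(1+\rho)$ for rate $\rho<1$ and burstiness~$\beta$.
They conjectured that the latency of every algorithm grows without bound as $\rho$ approaches~$1$, for each sufficiently large~$n$.

Anantharamu and Chlebus~\cite{AnantharamuC15} introduced ad-hoc channels, which have an unbounded supply of anonymous stations, at most one of which is activated in a round.
Their algorithm \textsc{Queue-Backoff} has bounded latency for rates up to $\frac12$ and does not use collision detection.
They proved that bounded latency is impossible for rates at least~$\frac34$, and left the rates in between open, both with and without collision detection.

Aldawsari et al.~\cite{AldawsariCK21} imposed the bound on activations on \emph{perpetual} channels, which have $n$ named stations.
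In their terminology, an algorithm is \emph{strongly universal} if it is stable for all rates less than~$1$ and there is $c>0$ such that its queues are bounded independently of~$n$ for all rates less than~$c$.
\emph{Strongly universal latency} is defined in the same way with latency in place of queues.
They showed that \textsc{Queue-Backoff} has strongly universal latency on $1$-activating perpetual channels.
That work does not ask how large $c$ can be, how fast the optimum performance must grow with $n$ beyond~$c$, or whether two activations per round could be tolerated.
Impossibility results for ad-hoc channels do not answer these questions, because named stations can break symmetry and can take part in communication even when they have no packets.

\paragraph{The results.}

We answer these questions for deterministic algorithms on channels without collision detection.
\begin{enumerate}
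\item
The largest possible $c$ on $1$-activating channels is $\frac12$, and the dependence on $n$ is linear immediately above it.
At rate $\frac12+\eps$ and burstiness $\mathcal{O}(\eps^{-2})$, every algorithm has $\Omega(n)$ packets queued, with the constant depending on~$\eps$ (Theorem~\ref{thm:queues}).
This also closes the gap between $\frac12$ and~$\frac34$ for ad-hoc channels without collision detection (Corollary~\ref{cor:ad-hoc}).

\item
For $\frac12+\eps\le\rho<1$, a sufficiently large constant burstiness, and large $n$, the optimum latency on $1$-activating channels is $\Theta\bigl(\frac{n}{1-\rho}\bigr)$ (Corollary~\ref{cor:order}).
If stations without packets do not transmit, then our upper and lower bounds differ by a factor that can be brought arbitrarily close to~$2$ (Theorems~\ref{thm:algorithm} and~\ref{thm:latency}).
The lower bound confirms the conjecture of Anantharamu et al.~\cite{AnantharamuCKR19} for channels without collision detection.

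\item
With two activations per round, queues are at least a positive power of $n$ at every fixed positive rate.
They are at least linear in $n$ if stations without packets do not transmit (Theorem~\ref{thm:two}).
\end{enumerate}

\paragraph{An overview of the document.}

Section~\ref{sec:preliminaries} specifies the model.
Section~\ref{sec:upper} presents the algorithm.
Section~\ref{sec:adversary} develops the main tool, which is an adversary that represents its remaining options by an affine space.
Section~\ref{sec:lower} derives the lower bounds.
Section~\ref{sec:conclusion} lists open problems.

\section{Technical Preliminaries}
\label{sec:preliminaries}

We use the model of Aldawsari et al.~\cite{AldawsariCK21}.
A perpetual channel has $n$ stations named $0,\ldots,n-1$.
Each has an unbounded queue, which is initially empty.

\paragraph{Rounds.}

Rounds are numbered from~$1$.
A round begins with each station either transmitting a message or pausing.
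A message consists of at most one packet and possibly control bits.
If exactly one station transmits, then its message is \emph{heard} by all stations and the packet in it, if any, is dequeued.
Otherwise the round is \emph{void}.
Unless stated otherwise, the channel is without collision detection, so all void rounds give the same feedback.
New packets are injected at the end of the round.

\paragraph{Adversaries.}

An adversary of \emph{type} $(\rho,\beta)$ injects at most $\rho\ell+\beta$ packets in any $\ell$ consecutive rounds.
We call $\rho$ its rate and $\beta$ its burstiness.
A station is \emph{activated} when packets are injected into its empty queue.
As in~\cite{AnantharamuC15}, this includes a queue emptied earlier in the same round.
An adversary is \emph{$k$-activating} if it activates at most $k$ stations in a round.

\paragraph{Algorithms.}

All algorithms are deterministic.
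The action of a station is a function of~$n$, its name, the feedback in the earlier rounds, and the numbers of packets injected into it in those rounds.
The contents of packets play no role.
We take this function to be defined for all injection patterns, extending it arbitrarily if necessary.
In the lower bounds, an algorithm may depend on $\rho$ and~$\beta$ and may use any number of control bits.
We may therefore assume that each message carries its sender's name.

We call an algorithm \emph{quiet} if a station with an empty queue never transmits.
The plain-packet algorithms and the activation-based algorithms of~\cite{AldawsariCK21} are quiet.

\paragraph{Performance metrics.}

A packet injected in round $t$ and heard in round $t+D$ has \emph{delay}~$D$.
The \emph{latency} of an algorithm against an adversary is the supremum of delays over all executions.
Its \emph{queues} are the supremum of the total number of queued packets, and it is \emph{stable} if this is finite.
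If the latency is at most~$L$, then the queues are at most $\rho L+\beta$, because every queued packet was injected in the last $\lfloor L\rfloor$ rounds.
So lower bounds on queues imply lower bounds on latency.

\paragraph{Two classical theorems.}

Rado's theorem~\cite{Rado42} states that finite sets of vectors $F_1,\ldots,F_q$ have linearly independent representatives $x_i\in F_i$ if and only if, for every $i$, any $i$ of these sets together span a space of dimension at least~$i$.
Brouwer's theorem states that a continuous map of a closed cube in $\RR^p$ into itself has a fixed point.

\section{Upper Bounds on Latency}
\label{sec:upper}

In algorithm \textsc{Queue-Backoff} of Anantharamu and Chlebus~\cite{AnantharamuC15}, a newly activated station announces itself by colliding with the current transmission.
Aldawsari et al.~\cite{AldawsariCK21} bounded its latency on a perpetual channel by $\frac{\rho}{(1-\rho)^2}\,n+\frac{\beta}{1-\rho}$.
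We keep these announcements but broadcast packets in the order of injection, in the spirit of the old-go-first rule of Anantharamu et al.~\cite{AnantharamuCKR19}.
This improves that bound for all $\frac12<\rho<1$.

Algorithm \textsc{Oldest-First-Backoff} identifies a station that has packets by the round of its latest activation.
All stations maintain the same \emph{register}, which is initially empty.
An entry consists of a station's identifier and the injection round of its oldest packet.
The following stations transmit their oldest packets in round~$t$:
\begin{itemize}
\item the registered station with the earliest injection round, with ties broken by identifiers, if the register is nonempty;
\item the station activated in round $t-1$, if there is one.
\end{itemize}
A message includes the sender's identifier and the injection round of its next packet, or says that there is no next packet.
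When a message is heard, the sender's entry is created, updated, or deleted accordingly.
When round $t$ is void and the register is nonempty, the entry $(t-1,t-1)$ is added.

\begin{theorem}
\label{thm:algorithm}
Algorithm \textsc{Oldest-First-Backoff} is quiet and does not use collision detection.
On a perpetual channel with $n$ stations, its latency against the $1$-activating $(\rho,\beta)$ adversary is at most $4\beta$ if $\rho\le\frac12$, and at most $\frac{n+\beta}{1-\rho}$ if $\rho<1$.
\end{theorem}

\begin{proof}
By induction on $t$, the register at the beginning of round $t$ correctly describes all stations with packets, except for one activated in round~$t-1$.
Indeed, a round with a nonempty register is void precisely when there is such a station, and that station is heard if the register is empty.
This has two consequences.
A heard packet is always an oldest one in the system.
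A round that begins with a queued packet either has a packet heard or is a collision that follows an activation.

Consider a packet injected in round $t$, and let $Q$ be the number of packets queued at the end of that round.
Only these $Q$ packets can be heard while it waits.
A station activated after round $t$ therefore keeps its packets during the wait, so it is not activated again.
The station holding the considered packet is not activated during the wait either.
Counting a possible activation in round~$t$, there are at most $n$ collisions, so the delay $D$ satisfies $D\le Q+n$.

Let $L=\frac{n+\beta}{1-\rho}$.
If all packets injected before round $t$ have delay at most $L$, then $Q\le\rho L+\beta$ and $D\le \rho L+\beta+n=L$.
This proves the second bound by induction on~$t$.

Now let $\rho\le\frac12$.
Let $t-a$ be the last round up to $t$ that begins with all queues empty.
Each of the $a+D$ rounds in $[t-a+1,t+D]$ either delivers a packet injected in $[t-a,t]$ or follows an activation in $[t-a,t+D-2]$.
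An activation takes at least one packet, so
\[
a+D\le \Bigl(\frac{a+1}{2}+\beta\Bigr)+\Bigl(\frac{a+D-1}{2}+\beta\Bigr)\ ,
\]
which gives $D\le 4\beta$.
\end{proof}

\section{Adversarial Packet Injection}
\label{sec:adversary}

We want to make about half of the rounds void by activating stations in about half of the rounds.
The rest of the injection rate can then be spent on one fixed station, and the channel is overloaded.

The difficulty is that burstiness is constant, while an algorithm may test many distant activation rounds at once.
The adversary cannot save unused packets for later.
Diverting them to the fixed station would inform that station about the other injections.
So the adversary has to keep its options open for a long time and still end up with the right number of activations in short intervals.
Propositions~\ref{pro:balanced} and~\ref{pro:cuts} achieve this.

\paragraph{Blocks and scenarios.}

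The construction has the following parameters: a rate $\frac12<\rho\le 1$, an integer $d\ge 2$ with $(2\rho-1)d\ge 1$, the number $h=d^2$, an integer $s>2h$, and an integer $m\ge1$.

Partition the first $T=sm$ rounds into $m$ \emph{blocks} of $s$ consecutive rounds.
The first $2h$ rounds of a block are its \emph{slots}.
Let $E_j$ be the set of slots of block $j$, let $E_J=\bigcup_{j\in J}E_j$, and let $E$ be the set of all slots.
Fix an \emph{assignment} $f:E\to\{1,\ldots,n-1\}$.

A point $z\in\RR^E$ defines the following \emph{scenario} of injections.
In slot $e$, one packet is injected into station $f(e)$ if $z_e\ne0$, and nothing is injected if $z_e=0$.
The other rounds of a block are used to inject into station~$0$, independently of $z$.
For $2h<i\le s$, this station gets exactly $\lfloor\rho i\rfloor-h-d$ packets in the first $i$ rounds of the block.
This number is nonnegative, since $2\rho h\ge h+d$.
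So station $0$ gets
\[
\phi=\lfloor\rho s\rfloor-h-d
\]
packets per block.
Nothing is injected after round~$T$.

A point with coordinates indexed by the slots of $p$ blocks is \emph{balanced} if it has at most $h+d$ nonzero coordinates in each block and at least $(h-2d)p$ nonzero coordinates in total.

\begin{proposition}
\label{pro:type}
The scenario of a balanced point of $\RR^E$ is consistent with the $1$-activating adversary of type $(\rho,4h+3)$.
It injects at least $m(\phi+h-2d)$ packets.
\end{proposition}

\begin{proof}
At most one station gets packets in a round, and the number of packets follows from the definitions.
Consider the reference pattern that injects $\lfloor\rho i\rfloor$ packets in the first $i$ rounds of each block, for all $i\le s$.
It is of type $(\rho,1)$.
In the initial $2h+1$ rounds of a block, the scenario injects in total no more than the reference pattern, so at most $2h+1$ packets.
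In all other rounds the two agree.
An interval of rounds partially overlaps at most two of these initial segments.
So an interval of $\ell$ rounds gets at most $\rho\ell+1+2(2h+1)$ packets.
\end{proof}

\paragraph{Balanced points in affine spaces.}

For a nonempty affine space $A$ and a set $J$ of blocks, let $r(J)$ denote the dimension of the projection of $A$ on the coordinates in~$E_J$.

\begin{proposition}
\label{pro:balanced}
Let $A$ be a nonempty affine subspace of $\RR^{E_1\cup\cdots\cup E_p}$ such that $r(J)\ge h|J|$ for all $J\subseteq\{1,\ldots,p\}$.
Then $A$ contains a balanced point.
\end{proposition}

\begin{proof}
Treat the coordinates as linear functions on the space of directions of~$A$.
Apply Rado's theorem to the list in which each $E_j$ occurs $h$ times.
This gives a set $B$ of linearly independent coordinates with $|B\cap E_j|=h$ for all~$j$.
The projection of $A$ on $\RR^B$ is onto.
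So there is a point $u\in A$ that vanishes on $B$, and for each $e\in B$ there is a direction $w^e$ of $A$ that equals $1$ at $e$ and vanishes on the rest of~$B$.
For $X\subseteq B$, define
\[
\sigma(X)=\supp(u)\cup\bigcup_{e\in X}\supp(w^e)\ ,
\]
where $\supp$ denotes the set of nonzero coordinates.
Then $\sigma(X)\cap B=X$.
Moreover, $\sigma(X)$ is the support of the point $u+\sum_{e\in X}\lambda_e w^e$ of $A$ whenever $\lambda$ avoids finitely many hyperplanes.
It remains to choose~$X$.

We first eliminate large jumps of $|\sigma(X)|$.
A \emph{layer} is a subset of $B$ with at most one element in each block.
Start with $R=\emptyset$, and add a layer to $R$ as long as there is one that increases $|\sigma(R)|$ by more than $2dp$.
There are $2d^2p$ coordinates, so fewer than $d$ layers are added.
The final set $R$ has at most $d$ elements in each block.
For every $X$ with $R\subseteq X\subseteq B$ and every layer~$Y$, we have $\sigma(Y)\setminus\sigma(X)\subseteq\sigma(Y)\setminus\sigma(R)$, and so
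\begin{equation}
\label{eq:layer}
|\sigma(X\cup Y)|\le|\sigma(X)|+2dp\ .
\end{equation}

Next we balance all the blocks simultaneously.
For $x\in\{0,\ldots,h\}^p$, let $X(x)$ consist of $R$ and the first $x_j$ elements of $B\cap E_j$, for each~$j$.
Define
\[
g_j(x)=|\sigma(X(x))\cap E_j|\ .
\]
This function is nondecreasing in every variable.
Extend it to $[0,h]^p$ by multilinear interpolation on each unit cube.
The extension is continuous and satisfies $g_j(\lfloor x\rfloor)\le g_j(x)\le g_j(\lceil x\rceil)$, with rounding applied to each coordinate.
If $x_j=0$ then $g_j(x)\le |E_j\setminus B|+|R\cap E_j|\le h+d$.
If $x_j=h$ then $g_j(x)\ge h$.

Consider the map of $[0,h]^p$ into itself that replaces each $x_j$ by the point of $[0,h]$ nearest to $x_j+h-g_j(x)$.
Let $x$ be a fixed point, which exists by Brouwer's theorem.
The inequality $g_j(x)<h$ would force $x_j=h$, which is a contradiction.
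The inequality $g_j(x)>h$ forces $x_j=0$.
Therefore $h\le g_j(x)\le h+d$ for all~$j$.

Take $X=X(\lfloor x\rfloor)$.
The set $\sigma(X)$ has at most $h+d$ elements in each block.
The set $X(\lceil x\rceil)$ is obtained from $X$ by adding a layer, and $|\sigma(X(\lceil x\rceil))|\ge hp$.
By~\eqref{eq:layer}, we obtain $|\sigma(X)|\ge (h-2d)p$.
\end{proof}

\paragraph{Cuts.}

The adversary maintains a nonempty affine space $A\subseteq\RR^E$ of points that are still possible.
A slot $e$ is \emph{decided} if $z_e$ is constant on~$A$.
Otherwise $z_e$ takes all real values on~$A$.
Each block is either \emph{open} or \emph{closed}.
Initially $A=\RR^E$ and all blocks are open.
The space is modified only by the following operation, which we call a \emph{cut}.

First, intersect $A$ with the solution set of one linear equation whose left-hand side is not constant on~$A$.
Then check whether some nonempty set $J$ of open blocks satisfies $r(J)=h|J|$.
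If so, take such a set $J$ that is maximal under inclusion, and choose a balanced point in the projection of $A$ on~$E_J$.
Restrict $A$ to the points with this projection and close the blocks in~$J$.

Splitting off a tight set in this way is familiar from the proof of Hall's theorem by Halmos and Vaughan~\cite{HalmosV50}.

\begin{proposition}
\label{pro:cuts}
The balanced point required in a cut always exists.
After $v$ cuts, with $\mu$ blocks closed, the following statements hold.
\begin{enumerate}
\item[(a)] Every nonempty set $J$ of open blocks satisfies $r(J)>h|J|$.
\item[(b)] We have $v\ge h\mu$, and at most $v+dm$ slots are decided with a nonzero value.
\item[(c)] The space $A$ contains a balanced point $z$.
For any given undecided slot $e$, this point can be chosen with $z_e\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (a) holds initially.
Suppose it holds before a cut.
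One equation decreases the dimension of any projection by at most~$1$, so afterwards $r(J)\ge h|J|$ for all sets $J$ of open blocks.
If there is no equality for a nonempty $J$, then (a) holds.
Otherwise, Proposition~\ref{pro:balanced} provides a balanced point for the chosen maximal set~$J$.
Let $J'$ be a nonempty set of open blocks disjoint from~$J$.
After the restriction, the projection on $E_{J'}$ has dimension $r(J\cup J')-r(J)$, where $r$ is evaluated before the restriction.
This is greater than $h|J'|$, by the maximality of~$J$.
So (a) is preserved.

Each equation decreases $\dim A$ by $1$, and closing a set $J$ decreases it by $h|J|$.
Let $q$ be the number of decided slots in open blocks.
The dimension is at most the number of undecided slots, so
\[
2hm-v-h\mu=\dim A\le 2h(m-\mu)-q\ .
\]
This gives $v\ge h\mu+q$.
At most $(h+d)\mu+q\le v+dm$ slots are decided with a nonzero value, which proves~(b).

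For (c), intersect $A$ with the hyperplane $z_e=1$ if a slot $e$ is given.
By (a), the projection on the open blocks still satisfies the assumption of Proposition~\ref{pro:balanced}, so it contains a balanced point.
The remaining coordinates were fixed in balanced groups, so the corresponding point of $A$ is balanced.
\end{proof}

\paragraph{Processing a round.}

Fix an algorithm.
The adversary processes the rounds $1,\ldots,T$ in order.
Round $t$ is \emph{ready} if the following two conditions hold:
\begin{enumerate}
\item[(R1)] the scenarios of all points of $A$ produce the same feedback in the rounds before $t$;
\item[(R2)] each station is assigned to at most one undecided slot before $t$.
\end{enumerate}

Consider a ready round $t$.
A station is \emph{settled} if it is not assigned to any undecided slot before~$t$.
In particular, all stations outside $f(E)$ are settled.
A settled station acts in round $t$ in the same way for all points of~$A$.
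Any other station is $f(e)$ for a unique undecided slot $e<t$, and its action depends only on whether $z_e=0$.
Let $b$ be the current number of settled stations that transmit in round~$t$.
The round is processed in two steps.
\begin{enumerate}
\item
While $b\le 1$ and there is an undecided slot $e<t$ such that $f(e)$ transmits when $z_e=0$, make a cut with the equation $z_e=0$ and update~$b$.
We say that this slot $e$ is \emph{exposed} in round~$t$.

\item
Let $S$ be the set of undecided slots $e<t$ such that $f(e)$ transmits when $z_e\neq0$.
If $b\le1$ and $S\ne\emptyset$, then make a cut with an equation
\begin{equation}
\label{eq:cut}
\sum_{e\in S}a_ez_e=b\ ,
\end{equation}
where all $a_e$ are nonzero and the left-hand side is not constant on $A$.
\end{enumerate}
Such coefficients exist: take a direction $w$ of $A$ that does not vanish on all of $S$, and choose nonzero numbers $a_e$ with $\sum_{e\in S}a_ew_e\ne0$.
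For $b=0$, the use of~\eqref{eq:cut} rests on the fact from coding theory that the support of a codeword is a stopping set; see Di et al.~\cite{DiPTRU02} for this notion.

\begin{proposition}
\label{pro:round}
Processing a ready round $t$ takes at most two cuts, and afterwards {\rm (R1)} holds for round $t+1$.
If Step~2 makes a cut, then round $t$ is void for all points of~$A$.
\end{proposition}

\begin{proof}
Each cut in Step~1 increases $b$, and a cut is made only when $b\le1$.
So there are at most two cuts.
Consider $b$ and $S$ at the end of Step~1.
If $b\ge2$, then the round is void for all points.
Otherwise, no unsettled station $f(e)$ transmits when $z_e=0$, so the number of transmitting stations is
\[
b+|S\cap\supp(z)|\ .
\]
If $S=\emptyset$, then the settled stations determine the feedback.
If $S\ne\emptyset$, then every remaining point satisfies~\eqref{eq:cut}.
For $b=0$, the sum cannot have exactly one nonzero term.
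For $b=1$, it has at least one nonzero term.
In both cases, the number of transmitting stations is different from~$1$.
All void rounds give the same feedback, which completes the proof.
\end{proof}

After round $T$, we choose a balanced point of $A$ by Proposition~\ref{pro:cuts}(c).
The execution in its scenario is the \emph{final execution}.
By Proposition~\ref{pro:type}, it is an execution against the $1$-activating adversary of type $(\rho,4h+3)$.
Since $A$ only shrinks, its feedback is the one determined while processing the rounds.

\section{Lower Bounds on Queues and Latency}
\label{sec:lower}

We apply the construction with two kinds of assignments.
The bound on queues uses each station for at most one slot, and the bound on latency reuses stations periodically.
Then we consider $2$-activating adversaries.

\subsection{Queues for rates greater than $1/2$}

A cut in Step~2 always produces a void round, but cuts in Step~1 may be less profitable.
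They occur only when the algorithm singles out a station of $f(E)$ that has not received its packet.
We use an encoding argument, in the manner of Gennaro and Trevisan~\cite{GennaroT00}, to find an assignment for which this happens rarely.

\begin{theorem}
\label{thm:queues}
Let $0<\eps\le\frac12$ and $d=\lceil5/\eps\rceil$.
Every deterministic algorithm on a perpetual channel with $n$ stations and without collision detection has at least
\[
d\cdot\Bigl\lfloor\frac{n-1}{2d^2\,2^{14d}}\Bigr\rfloor
\]
packets queued in some execution against the $1$-activating adversary of type $(\frac12+\eps,\,4d^2+3)$.
\end{theorem}

\begin{proof}
Let $\rho=\frac12+\eps$, $h=d^2$, $s=2h+1$, $M=2^{14d}$, and $m=\lfloor (n-1)/(2hM)\rfloor$.
We may assume $m\ge1$.
There are $N=2hm$ slots, and $N\le T\le 3d^2m$.
Give each slot its own \emph{pool} of $M$ stations from $\{1,\ldots,n-1\}$, with the pools disjoint.
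Consider the $M^N$ assignments that map each slot into its pool.
They are one-to-one, so (R2) always holds and all rounds can be processed.
For each of these assignments, carry out the construction and fix its outcome.

We claim that some assignment has fewer than $dm$ exposed slots.
Suppose not.
For an assignment $f$, let $U$ be the support of its final point, and let $X$ consist of $dm$ of its exposed slots.
These two sets are disjoint.
Let $R$ be the set of rounds in which a slot is exposed.
Let $V$ be the set of stations that transmit in the rounds of $R$ in the final execution.
Then $f(X)\subseteq V$.
In a round of~$R$, at most one station outside $f(E)$ transmits, because such stations are settled and Step~1 requires $b\le1$.
So $|V|\le N+T\le 2T$.

Describe $f$ by the following four items:
\begin{enumerate}
\item the pair $(U,X)$, with at most $3^N$ possibilities;
\item the restriction of $f$ to $E\setminus X$, with $M^{N-dm}$ possibilities;
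\item the set $R$, with at most $2^T$ possibilities;
\item the subset $f(X)$ of $V$, with at most $4^T$ possibilities once $V$ is known.
\end{enumerate}
The first two items determine all the injections, and so the final execution.
Together with the third one, they determine~$V$.
The set $f(X)$ then determines $f$ on $X$, as the pools are disjoint.
So distinct assignments have distinct descriptions, and $M^N\le 24^T M^{N-dm}$.
This gives $M\le 24^{3d}$, which is false because $24^3<2^{14}$.
The claim is proved.

Take an assignment with fewer than $dm$ exposed slots.
Let $v$ be the number of cuts, and let $H$ be the number of packets heard in the first $T$ rounds of the final execution.
At least $v-dm$ cuts are made in Step~2, each in a different void round, so
\[
H\le T-v+dm\ .
\]
If a packet of station $f(e)$ is heard, then it is heard in the scenarios of all points of the final space~$A$.
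Then $z_e$ never vanishes on $A$, so $e$ is decided with a nonzero value.
Proposition~\ref{pro:cuts}(b) gives
\[
H\le m\phi+v+dm\ .
\]
Adding the two inequalities yields $2H\le m(2h+1+\phi+2d)$.
By Proposition~\ref{pro:type}, the number of packets queued after round $T$ is at least
\[
m(\phi+h-2d)-H\ge \frac{m}{2}\,(\phi-6d-1)\ .
\]
We have $\phi\ge 2\eps h-d-1\ge 9d-1$, so this is at least $\frac m2(3d-2)\ge dm$.
\end{proof}

In this execution, every station other than $0$ gets at most one packet.
So Theorem~\ref{thm:queues} also holds in the model of individual injection rates of~\cite{AldawsariCK21}, with the whole rate assigned to station~$0$.

The next corollary answers the question of Anantharamu and Chlebus~\cite{AnantharamuC15} for channels without collision detection.
It shows that the rate $\frac12$ attained by \textsc{Queue-Backoff} is optimal there, even if only stability is required.

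\begin{corollary}
\label{cor:ad-hoc}
For each $\frac12<\rho\le1$ there is $\beta$ such that no deterministic algorithm is stable against the $1$-activating $(\rho,\beta)$ adversary on an ad-hoc channel without collision detection.
\end{corollary}

\begin{proof}
Run an ad-hoc algorithm on $n$ stations that ignore their names, and consider the execution constructed in Theorem~\ref{thm:queues}.
For large $n$, at least two stations never get packets.
They act identically, so adding more such stations does not change the feedback.
This is therefore also an execution on the ad-hoc channel.
The type of the adversary does not depend on $n$, while the number of queued packets grows without bound with~$n$.
\end{proof}

\subsection{The order of the optimum latency}

The coefficient of $n$ in Theorem~\ref{thm:queues} tends to $0$ as $\rho$ decreases to~$\frac12$, and it stays bounded as $\rho$ increases to~$1$.
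The next theorem addresses both ends of the range.
For quiet algorithms, the optimum latency jumps from at most $4\beta$ to at least about~$n$ as soon as the rate exceeds~$\frac12$.
For all algorithms, it grows as $\frac{1}{1-\rho}$, which gives Conjecture~2 of~\cite{AnantharamuCKR19} for channels without collision detection.
Both statements need sufficiently large burstiness and~$n$.

\begin{theorem}
\label{thm:latency}
Let $0<\eps<\frac12$, $d=\lceil20/\eps\rceil$, $\beta=4d^2+3$, and $n\ge 4d^2/\eps$.
Consider a deterministic algorithm on a perpetual channel with $n$ stations and without collision detection, executed against the $1$-activating $(\rho,\beta)$ adversary.
\begin{enumerate}
\item[(a)] If the algorithm is quiet and $\frac12+\eps\le\rho<1$, then its latency is at least $\frac{(1-\eps)\,n}{2(1-\rho)}$.
\item[(b)] If $\frac34+\eps\le\rho<1$, then its latency is at least $\frac{(1-\eps)\,n}{4(1-\rho)}$.
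\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=1$ in case (a) and $\kappa=2$ in case (b), so that $1-\rho\le\frac1{2\kappa}-\eps$.
Let $h=d^2$ and
\[
s=\Bigl\lfloor\frac{h/\kappa-4d}{1-\rho}\Bigr\rfloor\ ,\qquad
G=\Bigl\lfloor\frac{n-1}{2h}\Bigr\rfloor\ ,\qquad
P=Gs\ .
\]
Since $\eps h\ge20d$, we have $(2h+1)(1-\rho)\le h/\kappa-2\eps h+1\le h/\kappa-4d$, and so $s>2h$.
Moreover,
\[
P\ge\frac{n-2h}{2h}\cdot\frac{h/\kappa-4d-1}{1-\rho}
\ge\frac{(1-\eps/2)^2\,n}{2\kappa(1-\rho)}
\ge\frac{(1-\eps)\,n}{2\kappa(1-\rho)}\ .
\]
Suppose that the latency is less than $P$.
Take any $m>G$.
Assign distinct stations to the slots of the first $G$ blocks, and extend the assignment by $f(e+P)=f(e)$.

We show by induction on $t$ that all slots $e\le t-P$ are decided before round $t$ is processed.
This implies (R2), so every round is ready.
Only the slot $e=t-P$ needs to be considered in the inductive step.
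Suppose it is undecided.
Then $A$ contains a point $z$ with $z_e=0$, and by Proposition~\ref{pro:cuts}(c) also a balanced point $z'$ with $z'_e\neq0$.
All other slots of station $f(e)$ before round $t$ are decided.
So before round~$t$, this station gets one more packet under $z'$ than under~$z$.
By (R1), the same number of its packets are heard in both cases.
Under $z'$, it therefore begins round $t$ with a packet injected no later than in round~$e$.
This packet has delay at least~$P$.
The scenario of $z'$ is consistent with the adversary by Proposition~\ref{pro:type}, so we have a contradiction.

At the end of the construction, all slots of the first $m-G$ blocks are decided.
These blocks are closed by Proposition~\ref{pro:cuts}(a).
So the number of cuts is at least $h(m-G)$, by Proposition~\ref{pro:cuts}(b).

Consider a slot $e$ exposed in round $t$, so that $t-P<e<t$.
In the final execution, station $f(e)$ gets no packets in the rounds strictly between $e-P$ and~$t$.
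The latency is less than $P$, so this station transmits in round $t$ with an empty queue.
This is impossible in case~(a), so there all cuts are made in Step~2, at most one per round.
In case~(b), it shows that no packet is heard in round~$t$.
By Proposition~\ref{pro:round}, in both cases a round has at most $\kappa$ cuts, and no packet is heard in a round with a cut.

So at most $sm-h(m-G)/\kappa$ packets are heard in the first $T$ rounds.
At least $m(\rho s-3d-1)$ packets are injected, by Proposition~\ref{pro:type}, and at most $\rho P+\beta$ remain queued.
Thus
\[
m(\rho s-3d-1)\le sm-\frac{h(m-G)}{\kappa}+\rho P+\beta\ .
\]
This holds for all $m>G$.
Dividing by $m$ and passing to the limit gives $(1-\rho)s\ge h/\kappa-3d-1$.
But $(1-\rho)s\le h/\kappa-4d$ and $d\ge2$, which is a contradiction.
\end{proof}

\begin{corollary}
\label{cor:order}
Fix $0<\eps<\frac12$ and a burstiness $\beta$ that is sufficiently large in terms of~$\eps$.
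On perpetual channels without collision detection, the optimum latency of deterministic algorithms against the $1$-activating $(\rho,\beta)$ adversary is $\Theta\bigl(\frac{n}{1-\rho}\bigr)$ for large $n$, uniformly for $\frac12+\eps\le\rho<1$.
\end{corollary}

\begin{proof}
The upper bound is given by Theorem~\ref{thm:algorithm}.
For $\rho\ge\frac45$, use Theorem~\ref{thm:latency}(b) with $\frac1{20}$ in place of~$\eps$.
For $\rho<\frac45$, we have $\frac1{1-\rho}<5$, and Theorem~\ref{thm:queues} at rate $\frac12+\eps$ gives latency $\Omega(n)$.
\end{proof}

\subsection{Two activations per round}

Two anonymous stations activated together can never be separated by a deterministic algorithm; see Anantharamu and Chlebus~\cite{AnantharamuC15}.
Named stations can be separated, but the next theorem shows that strong universality is lost.
Its proof adapts two arguments known from static problems.
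Part~(a) is a sphere-packing count, and parallels the lower bound on selective families by Clementi et al.~\cite{ClementiMS03}.
Part~(b) follows the adversary method of Greenberg and Winograd~\cite{GreenbergW85}.

\begin{theorem}
\label{thm:two}
Fix $0<\rho\le1$ and let $s=\lceil2/\rho\rceil$.
Consider a perpetual channel with $n$ stations and the $2$-activating $(\rho,2)$ adversary.
\begin{enumerate}
\item[(a)] Without collision detection, every quiet deterministic algorithm has queues at least $\lfloor n/2^{2s+3}\rfloor$.
\item[(b)] Every deterministic algorithm has queues $\Omega(n^{1/(2s+1)})$, even with collision detection.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m$ disjoint pools of $M$ stations each, and let $T=sm$.
In round $(j-1)s+1$, the adversary injects one packet into each of at most two stations of pool~$j$.
This is consistent with its type.

For (a), let $M=2^{2s+3}$ and $m=\lfloor n/M\rfloor$, where we may assume $m\ge1$.
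For a station $i$, let $w_i\in\{0,1\}^T$ indicate the rounds in which it transmits if it gets one packet in its pool's round and all rounds are void.
Label each selection $x=(x_1,\ldots,x_m)$ of one station per pool by $\sum_j w_{x_j}$ modulo~$2$.
Some label is shared by at least $M^m/2^T>2^mM^{m/2}$ selections.
At most $2^mM^{m/2}$ selections differ from a given one in at most $m/2$ positions.
So there are selections $x$ and $y$ with the same label that differ in more than $m/2$ positions.
Inject into $x_j$ and $y_j$ for each $j$ with $x_j\ne y_j$.
The other stations never transmit, as the algorithm is quiet.
By induction, each of the first $T$ rounds has an even number of transmitting stations and is void.
More than $m$ packets remain queued.

For (b), let $M=2^{s+2}(6m)^{2s}$, where $m$ is the largest integer with $mM\le n$.
Then $m=\Omega(n^{1/(2s+1)})$.
Exactly two stations of each pool will be \emph{chosen} to get packets.
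We maintain a set of \emph{candidates} in each pool, such that all ways to choose two candidates per pool give the same feedback so far.
Initially, all stations of a pool are candidates and all pools are \emph{live}.
A live pool will always have at least four candidates.

In a round, classify the candidates of live pools by whether they transmit if chosen and whether they transmit if not chosen.
Call a class \emph{loud} if its members transmit in at least one of these two cases, so that there are three loud classes.

Suppose that a loud class includes at least a fraction $\frac1{6m}$ of the candidates of some live pool.
Then \emph{restrict} the candidates of this one pool to this class.
Two of them will be chosen and at least two will not, so the round is a collision.
After the $2s$-th restriction of a pool, keep just two of its candidates; the pool is then no longer live.

If there is no such class, then discard the loud candidates of all live pools.
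Each live pool retains at least a fraction $1-\frac1{2m}$ of its candidates, and these do not transmit in the round.
The injections into all other stations are already determined, and so is the feedback.

The number of candidates of a live pool is always at least
\[
M\,(6m)^{-2s}\Bigl(1-\frac1{2m}\Bigr)^{sm}\ge M\,(6m)^{-2s}\,2^{-s}=4\ ,
\]
as required.
At most $T/(2s)=m/2$ pools cease to be live.
No chosen station of the other pools is heard in the first $T$ rounds, so at least $m$ packets remain queued.
\end{proof}

Theorems~\ref{thm:algorithm}, \ref{thm:queues}, and~\ref{thm:two}(b) together give the following characterization.

\begin{corollary}
\label{cor:characterization}
Let $k\ge1$ and $0<\rho\le1$, and consider perpetual channels without collision detection.
There is a deterministic algorithm whose queues against the $k$-activating $(\rho,\beta)$ adversary are bounded independently of $n$, for every~$\beta$, if and only if $k=1$ and $\rho\le\frac12$.
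The same holds for latency.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

On channels without collision detection, a bound on activations makes deterministic broadcasting independent of the number of stations, for every burstiness, only when there is one activation per round and the rate is at most~$\frac12$.
At each fixed rate in $(\frac12,1)$ and with sufficiently large burstiness, the optimum latency is linear in~$n$, just as when activations are unrestricted.

Several questions remain.
Proposition~\ref{pro:round} relies on silence and collision giving the same feedback, so our method does not locate the threshold for channels with collision detection.
The lower bounds at rate $\frac12+\eps$ use burstiness of order $\eps^{-2}$, and we do not determine the threshold for a fixed small burstiness.
For algorithms that are not quiet, we do not know whether the exponential dependence on $1/\eps$ in Theorem~\ref{thm:queues} can be removed, nor whether Theorem~\ref{thm:two}(b) can be improved to a linear bound for rates up to~$\frac12$.
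For quiet algorithms, a factor of~$2$ separates Theorems~\ref{thm:algorithm} and~\ref{thm:latency}(a).

\end{document}
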